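\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\y{\mathbf{y}}
\def\sph{\mathbb{S}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A self-concordant barrier for the truncated K-moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K\subseteq\R^n$ be a closed semi-algebraic set with nonempty interior, bounded or not. We give an explicit self-concordant barrier for the cone of polynomials of degree at most $2d$ that are nonnegative on $\K$. Its Legendre-Fenchel transform is a self-concordant barrier for the closed cone of truncated moment sequences on $\K$. Neither cone is relaxed, all integrals have dimension at most $n$, and the barrier parameter is polynomial in the number of moments. For fixed $\K$ defined over $\Q$, the barrier on polynomials and its first two derivatives can be computed to any number of digits in deterministic polynomial time. The gradient assigns an explicit representing measure to every interior moment sequence on a compact set or on $\R^n$. In the latter case this measure has a positive algebraic density and is affinely equivariant. The entropy barrier of Blekherman and Lasserre, which uses a fixed reference measure, is not self-concordant in general. Our construction replaces that measure by a curvature measure that moves with the polynomial.

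{\bf Subject class:} 44A60 90C51 90C34 14P10
\end{abstract}

\section{Introduction}

Fix a closed set $\K\subseteq\R^n$ and an integer $d\geq1$. Let $v(x)=(x^\alpha)_{|\alpha|\leq2d}$ be the vector of the $N=\binom{n+2d}{n}$ monomials of degree at most $2d$. The truncated $\K$-moment problem asks which $\y\in\R^N$ can be written as
\[
\y=\int_\K v(x)\,d\nu(x)
\]
with a positive Borel measure $\nu$. These vectors form a convex cone $\cR_{2d}(\K)$. Its dual is the cone $\cP_{2d}(\K)$ of polynomials of degree at most $2d$ that are nonnegative on $\K$. Our aim is to describe both cones by a function that can be computed and on which Newton's method is provably efficient.

{\bf Background:} In one variable the problem is solved by Hankel matrices. In several variables the general criteria, such as the flat extension theorems of Curto and Fialkow \cite{curto}, involve higher moments that are not part of the data. Blekherman and Lasserre \cite{bl} found a criterion that involves $\y$ alone. If $\K$ is the closure of a bounded open set, they fix a reference measure $\mu$ and show that $\inte\cR_{2d}(\K)$ is the domain of the Legendre-Fenchel transform $f^*$ of
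\begin{equation}\label{entropy}
f(p)=\int_\K e^{p(x)}\,d\mu(x).
\end{equation}
Unbounded sets are treated by homogenization. So $f^*$ is a barrier for the exact moment cone, built from integrals of dimension only $n$. See \cite{halaseh,lasserre} for recent work on this entropy approach.

To obtain the complexity bounds of interior-point theory, a barrier has to be {\it self-concordant} in the sense of Nesterov and Nemirovskii \cite{nn}. Every proper cone in $\R^N$ has self-concordant barriers with parameter $N$: the universal barrier \cite{nn,leeyue}, the entropic barrier \cite{bubeck,chewi} and the canonical barrier \cite{hildebrand}. The first two are defined by $N$-dimensional integrals over the cone or its dual, and the third by a Monge-Amp\`ere equation. The integrals can be estimated by random sampling, at a cost polynomial in the inverse of the error \cite{badenbroek}, but no general method is known that computes them in time polynomial in the number of digits.

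Explicit self-concordant barriers are known in special cases. Nesterov \cite{nesterov} treated sums of squares, and Faybusovich \cite{faybusovich} expressed the universal barrier of a univariate Chebyshev system as a Pfaffian. For polyhedral cones with $m$ facets, Lee and Sidford \cite{leesidford} used the ellipsoids of Lewis \cite{lewis} to construct a computable barrier with parameter $N\log^{O(1)}m$. None of this covers $\cP_{2d}(\K)$ in general. That cone has a continuum of constraints, and by a theorem of Scheiderer \cite{scheiderer} already $\cP_6(\R^2)$ is not the projection of a spectrahedron.

{\bf Contribution:} We construct an explicit self-concordant barrier for $\cP_{2d}(\K)$, for every closed semi-algebraic $\K$ with nonempty interior. For compact $\K$ and for $\K=\R^n$ it reads
\begin{equation}\label{main}
F(p)=-\kappa\,\max\Big\{\log\det A\;:\;A\succ0,\quad
\int_\K\Big(\frac{v(x)^TA\,v(x)}{p(x)^2}\Big)^r d\mu_A(x)\leq1\Big\},
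\end{equation}
with explicit integers $r$ and $\kappa$. The reference measure $\mu_A$ depends on the unknown matrix $A$. On each smooth stratum of $\K$, it is the volume swept out by the line through $v(x)$ together with its tangent space, angles being measured with $A$. We prove the following.

\begin{itemize}
\item $F$ is a self-concordant barrier for $\cP_{2d}(\K)$, and its transform $F_*$ is one for the closure of $\cR_{2d}(\K)$. The parameter is $O(n^2N^3)$ for $\R^n$, $\R^n_+$, balls, cubes and simplices, and it is $O(N^3)$ for any fixed $\K$ (Theorems \ref{thcompact}, \ref{thRn} and \ref{thgeneral}).
\item If $\K$ is compact or equal to $\R^n$, every $\y\in\inte\cR_{2d}(\K)$ is represented by a fixed multiple of $(v^TAv)^r\,p^{-2r-1}\mu_A$ for exactly one $p$, where $A$ is the maximizer in \eqref{main}.
\item For fixed $\K$ defined over $\Q$, the values $F(p)$, $\nabla F(p)$ and $\nabla^2F(p)$ can be computed to $b$ binary digits in deterministic time polynomial in $d$, $b$ and the bit size of $p$ (Theorem \ref{thtime}).
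\end{itemize}

To our knowledge, no self-concordant barrier with the last property was known for these cones when $n\geq2$, apart from the cases that reduce to sums of squares.

With a fixed measure on a finite set, \eqref{main} is a form of the Lee-Sidford barrier, and that part of the construction is theirs. On a continuum a fixed measure does not suffice. As $p$ approaches the boundary of the cone, the constraints that matter may occupy a set of arbitrarily small measure. We show that on a square neither $f^*$, nor \eqref{main} with Lebesgue measure and any $r$, is a self-concordant barrier (Proposition \ref{propfixed}). The new ingredient is $\mu_A$. Uniformly in $A$, it has bounded total mass, gives definite mass to every ball in the geometry of $A$, and varies slowly with $A$. The first two properties rest on classical ideas about total curvature \cite{chern} and the size of semi-algebraic sets \cite{yomdin}.

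There are limits to what we prove. The parameter is cubic in $N$, and we do not know whether a computable barrier of this kind can have nearly linear parameter. The constants are large, and the exponent in the running time depends on $n$. Also, for fixed $n$, approximate membership in the moment cone could already be decided in polynomial time by the ellipsoid method \cite{gls}. What is new is the barrier itself and the representing measures that come with it.

As in \cite{bl}, we first treat the conical hull of an abstract parametrized compact set, and then specialize to moments.

\section{Notation, definitions and the abstract result}\label{prelim}

Let $V=\R^N$, with inner product $\la\cdot,\cdot\ra$ and norm $|\cdot|$. The operator norm of a matrix is written $\|\cdot\|$. Let $\M$ be a compact subset of a Euclidean space, partitioned into finitely many smooth submanifolds of dimension at most $n$, called {\it strata}. Let $\cL:\M\to V$ be a continuous map which is a smooth immersion on each stratum. We assume that $\cL(\M)$ spans $V$ and that $\la h,\cL(x)\ra=1$ on $\M$ for some $h\in V$.

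Write $C$ for the conical hull of $\cL(\M)$, and put $p(x):=\la p,\cL(x)\ra$ for $p\in V$. Then $C$ and its dual $C^*=\{p:p\geq0\text{ on }\M\}$ are closed, pointed and full-dimensional, and $\inte C^*=\{p:p>0\text{ on }\M\}$.

A {\it $\vartheta$-normal barrier} for $C^*$ is a convex $C^3$ function $F$ on $\inte C^*$ that tends to $+\infty$ at the boundary and satisfies
\[
|D^3F(p)[q,q,q]|\leq2\big(D^2F(p)[q,q]\big)^{3/2},\qquad F(tp)=F(p)-\vartheta\log t\quad(t>0).
\]
It is then a self-concordant barrier with parameter $\vartheta$. We use two facts from \cite[Chapter 2]{nn}.

\begin{itemize}
\item[(B1)] The function $F_*(y):=\sup\{-\la p,y\ra-F(p):p\in\inte C^*\}$ is finite exactly on $\inte C$ and is a $\vartheta$-normal barrier for $C$. The map $-\nabla F$ is a bijection from $\inte C^*$ onto $\inte C$.
\item[(B2)] If $D^2F(p)[q,q]<1$, then $p+q\in\inte C^*$. If $p\pm q\in C^*$, then $D^2F(p)[q,q]\leq\vartheta^2$.
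\end{itemize}

We now define the reference measures. For $x$ in a stratum $S$ of dimension $k$, let
\[
T_0(x):=\R\,\cL(x),\qquad T_1(x):=T_0(x)+d\cL(T_xS).
\]
These subspaces have dimensions $1$ and $k+1$. For a positive definite matrix $A$, the $A$-orthogonal projector onto $T_i(x)$ is
\[
\Pi_i=J_i\,(J_i^TAJ_i)^{-1}J_i^TA,
\]
where the columns of $J_i$ form a basis of $T_i(x)$. In local coordinates on $S$ one may take $J_0=\cL$ and $J_1=(\cL,\partial_1\cL,\dots,\partial_k\cL)$. Put
\begin{equation}\label{metric}
(g_A)_{jl}:=\tfrac12\tr\big(\partial_j\Pi_0\,\partial_l\Pi_0+\partial_j\Pi_1\,\partial_l\Pi_1\big),
\qquad d\mu_A:=\sqrt{\det g_A}\;dx.
\end{equation}
On strata of dimension zero, $\mu_A$ is counting measure. Adding over the strata gives a measure $\mu_A$ on $\M$, with $\mu_{tA}=\mu_A$ for $t>0$.

Here is another description of $g_A$. The derivative of $x\mapsto T_i(x)$ along a tangent vector $\dot x$ is a linear map $\xi_i(\dot x):T_i\to V/T_i$, which does not depend on $A$. Writing the derivative of $\Pi_i$ in block form shows that
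\begin{equation}\label{hs}
g_A(\dot x,\dot x)=\|\xi_0(\dot x)\|_{\rm HS}^2+\|\xi_1(\dot x)\|_{\rm HS}^2.
\end{equation}
The Hilbert-Schmidt norms refer to the inner products that $A$ induces on $T_i$ and $V/T_i$. For $A=I$ the first term is $|da(\dot x)|^2$, where
\[
a(x):=\cL(x)/|\cL(x)|.
\]
In particular $g_A$ is a Riemannian metric.

We assume throughout this section that there is a number $D\geq1$ with
\begin{equation}\label{mass}
\mu_A(\M)\leq D\qquad\text{for all }A\succ0.
\end{equation}
This will be verified for moment cones in Lemma \ref{lemmass}. Fix an integer
\begin{equation}\label{defr}
r\geq1000\,nN+\log_2(100ND),\qquad\text{and put}\quad\kappa:=(300r)^2,\quad\vartheta:=2\kappa N.
\end{equation}
For $A\succ0$ and $p\in\inte C^*$ define
\[
\tau(x)=\tau_{A,p}(x):=\frac{\la A\cL(x),\cL(x)\ra}{p(x)^2},\qquad
\Psi(A,p):=\Big(\int_\M\tau^r\,d\mu_A\Big)^{1/r},
\]
and
\begin{equation}\label{defF}
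F(p):=-\kappa\,\max\{\log\det A\;:\;A\succ0,\ \Psi(A,p)\leq1\}.
\end{equation}

If $B$ is invertible, replacing $(\cL,A,p)$ by $(B\cL,\,B^{-T}AB^{-1},\,B^{-T}p)$ leaves $\tau$ and $\mu_A$ unchanged and adds a constant to $\log\det A$. So in a computation at a given matrix $A$ we may assume $A=I$. The next two lemmas are stated in this normalization. They are proved in Section \ref{proofs}.

\begin{lemma}\label{lemball}
For every $x_0\in\M$ and $0<\delta\leq1$,
\[
\mu_I\big(\{x\in\M:|a(x)-a(x_0)|\leq\delta\}\big)\geq\Big(\frac{\delta}{4\sqrt N}\Big)^n.
\]
\end{lemma}

\begin{lemma}\label{lemdensity}
For each $x\in\M$, the function $E\mapsto\log(d\mu_{I+E}/d\mu_I)(x)$ extends holomorphically to the complex symmetric matrices with $\|E\|\leq1/4$, and has modulus at most $n$ there. Consequently, for symmetric $E$, the derivatives at $t=0$ of $\lambda(t):=\log(d\mu_{I+tE}/d\mu_I)$ satisfy
\[
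|\lambda'|\leq4n\|E\|,\qquad|\lambda''|\leq32n\|E\|^2,\qquad|\lambda'''|\leq384n\|E\|^3.
\]
\end{lemma}

\begin{thm}\label{thabstract}
For every $p\in\inte C^*$ the maximum in \eqref{defF} is attained at a unique matrix $A(p)$, which depends analytically on $p$ and satisfies $\tau_{A(p),p}\leq5$ on $\M$. The function $F$ is a $\vartheta$-normal barrier for $C^*$, and $F_*$ is a $\vartheta$-normal barrier for $C$. For $y\in V$ the following are equivalent:
\begin{itemize}
\item[(i)] $y\in\inte C$;
\item[(ii)] $F_*(y)<+\infty$;
\item[(iii)] for some $p\in\inte C^*$, necessarily unique, and for $A=A(p)$,
\begin{equation}\label{rep}
y=\vartheta\int_\M\cL(x)\,\frac{\la A\cL(x),\cL(x)\ra^r}{p(x)^{2r+1}}\,d\mu_A(x).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Put $\varepsilon:=nN/r\leq10^{-3}$ and $\bar\tau:=\max_\M\tau$, and let
\[
\Phi(A,p):=-\log\det A+N\,\Psi(A,p).
\]
Since $\Psi$ is homogeneous of degree one in $A$, the function $\Phi(\cdot,p)$ has exactly one critical point on each ray. It is the minimum on that ray, and it is characterized by $\Psi=1$. So the maximizers in \eqref{defF} are the minimizers of $\Phi(\cdot,p)$, and $F=\kappa(G-N)$ with $G(p):=\min_A\Phi(A,p)$.

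We shall differentiate along lines $t\mapsto(I+tE,\,p+tq)$. With $\varphi(x):=\la Ea(x),a(x)\ra$ and $u(x):=q(x)/p(x)$, we have
\[
\Psi(I+tE,p+tq)^r=\int_\M e^{r\ell(t)}\,\tau_{I,p}^r\,d\mu_I,\qquad
\ell(t):=\log(1+t\varphi)-2\log(1+tu)+\frac{\lambda(t)}r.
\]
At $t=0$,
\begin{equation}\label{ell}
\ell'=\varphi-2u+\frac{\lambda'}r,\qquad
\ell''=-\varphi^2+2u^2+\frac{\lambda''}r,\qquad
\ell'''=2\varphi^3-4u^3+\frac{\lambda'''}r.
\end{equation}
By Lemma \ref{lemdensity} and \eqref{mass}, $\Phi$ is real analytic and may be differentiated under the integral sign.

\medskip\noindent{\it Step 1: existence of a minimizer.}
Suppose first that $A=I$. Then $\la p,a(x)\ra=\tau(x)^{-1/2}$. Apply Lemma \ref{lemball} at a point where $\tau=\bar\tau$, with $\delta=\bar\tau^{-1/2}/|p|\leq1$. On the resulting set $\la p,a\ra\leq2\bar\tau^{-1/2}$, that is, $\tau\geq\bar\tau/4$. Undoing the normalization, we obtain for all $A$
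\begin{equation}\label{lower}
\Psi(A,p)\geq\frac{\bar\tau}4\,\Big(16N\la A^{-1}p,p\ra\,\bar\tau\Big)^{-n/(2r)}.
\end{equation}
Fix $p$, and let $\alpha\geq\beta$ be the extreme eigenvalues of $A$. Since $\cL(\M)$ spans $V$, the ratio $\bar\tau/\alpha$ lies between two positive constants. So \eqref{lower} gives $\Psi\geq cz$, where $z:=\alpha(\beta/\alpha)^{n/(2r)}$ and $c>0$. From $\det A\leq\alpha^{N-1}\beta$ we get
\[
\Phi(A,p)\geq N(cz-\log z)+(1-\varepsilon/2)\log(\alpha/\beta).
\]
Hence $\Phi(\cdot,p)$ has compact sublevel sets, and its minimum is attained.

\medskip\noindent{\it Step 2: estimates at a critical point.}
Let $A=I$ be any critical point of $\Phi(\cdot,p)$. Then $\Psi=1$, so the measure $w:=N\tau^r\mu_I$ has mass $N$. The critical point equation says that $\tr E=\int(\varphi+\lambda'/r)\,dw$ for all symmetric $E$. Taking $E$ of rank one and using Lemma \ref{lemdensity}, we find
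\begin{equation}\label{iso}
\Big\|\int aa^T\,dw-I\Big\|\leq4\varepsilon.
\end{equation}
By \eqref{mass} and \eqref{defr}, $w(\{\tau<1/2\})\leq2^{-r}ND\leq1/100$. For any $q\in V$ we have $u^2=\tau\la q,a\ra^2$, and therefore
\begin{equation}\label{l2}
\int u^2\,dw\geq\tfrac12\big(1-4\varepsilon-\tfrac1{100}\big)|q|^2\geq0.49\,|q|^2.
\end{equation}
The choice $q=p$ gives $|p|^2\leq4N$. Then \eqref{lower} gives
\[
\bar\tau^{\,1-n/(2r)}\leq4\,(8N)^{n/r}\leq4e^{8\varepsilon},
\]
so that $\bar\tau<5$. Combining this with \eqref{l2}, we get
\begin{equation}\label{sup}
\max_\M u^2\leq5|q|^2\leq12\int u^2\,dw.
\end{equation}

\medskip\noindent{\it Step 3: uniqueness.}
By Step 2, every critical point lies in the convex set $\Omega_p:=\{A\succ0:\bar\tau\leq10\}$. On this set $\Psi\leq10D^{1/r}\leq20$. Normalize a given point of $\Omega_p$ to be $I$, take $q=0$, and let $\pi$ be the probability measure proportional to $\tau^r\mu_I$. By the Cauchy-Schwarz inequality, \eqref{ell} and Lemma \ref{lemdensity},
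\begin{align*}
\frac{\Psi''}{\Psi}&=\int(\ell''+r\ell'^2)\,d\pi-(r-1)\Big(\int\ell'\,d\pi\Big)^2
\geq\int(\ell''+\ell'^2)\,d\pi\\
&\geq\int\frac{\lambda''+2\varphi\lambda'}r\,d\pi\geq-\frac{40n}r\|E\|^2.
\end{align*}
Hence $\Phi''\geq(1-800\varepsilon)\tr E^2\geq\frac15\tr E^2$. Thus $\Phi(\cdot,p)$ has positive definite Hessian on $\Omega_p$, and it has a unique critical point $A(p)$. By the implicit function theorem, $A(p)$ and $G(p)$ are analytic.

\medskip\noindent{\it Step 4: the second derivative of $G$.}
Fix $p$ and $q\neq0$, and normalize so that $A(p)=I$. Let $E$ be the derivative of $A(p+tq)$ at $t=0$. Since $I+tE$ differs from the minimizer by $O(t^2)$,
\[
\Phi(I+tE,p+tq)=G(p+tq)+O(t^4),\qquad\Psi(I+tE,p+tq)=1+O(t^2).
\]
The second relation gives $\Psi=1+(\Psi^r-1)/r+O(t^4)$ on this line. So the derivatives of $G(p+tq)$ at $t=0$ are
\begin{align}
G''&=\tr E^2+\int(\ell''+r\ell'^2)\,dw,\label{second}\\
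G'''&=-2\tr E^3+\int(\ell'''+3r\ell'\ell''+r^2\ell'^3)\,dw.\label{third}
\end{align}
Put
\[
X:=\tr E^2,\qquad Y:=\int\varphi^2\,dw,\qquad U:=\int u^2\,dw,\qquad W:=r\int\ell'^2\,dw.
\]
By \eqref{ell}, \eqref{second} and Lemma \ref{lemdensity},
\[
G''\geq(1-32\varepsilon)X-Y+2U+W.
\]
There are two ways to bound $Y$. From $\varphi^2\leq|Ea|^2$ and \eqref{iso}, and from $\varphi=2u+\ell'-\lambda'/r$, we get respectively
\[
Y\leq(1+4\varepsilon)X,\qquad Y\leq8U+4W/r+64\varepsilon^2X.
\]
We use the first bound with weight $7/8$ and the second with weight $1/8$. This yields
\begin{equation}\label{convex}
G''\geq\big(\tfrac18-36\varepsilon\big)X+U+\tfrac12W\geq\tfrac1{12}X+U+\tfrac12W.
\end{equation}
In particular $G''>0$, by \eqref{l2}.

\medskip\noindent{\it Step 5: the third derivative.}
Scale $q$ so that $G''=1$. Then $X\leq12$, $Y\leq13$, $U\leq1$ and $W\leq2$. Together with \eqref{sup}, this shows that $\|E\|$, $|\varphi|$ and $|u|$ are at most $\sqrt{12}<3.5$. By \eqref{ell} and Lemma \ref{lemdensity},
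\[
|\ell'|\leq11,\qquad\int|\ell''|\,dw\leq13+2+1=16,\qquad\int|\ell'''|\,dw\leq91+14+17=122.
\]
Also $2|\tr E^3|\leq84$. Since $r\geq7$, \eqref{third} gives
\[
|G'''|\leq84+122+3r\cdot11\cdot16+11rW\leq206+550r\leq600r.
\]
By homogeneity in $q$, we have $|G'''|\leq600r\,(G'')^{3/2}$ in every direction. As $\kappa=(300r)^2$, this is the required inequality for $F$.

\medskip\noindent{\it Step 6: conclusion.}
Clearly $A(tp)=t^2A(p)$, so $F(tp)=F(p)-\vartheta\log t$. Let $p$ tend to a boundary point of $C^*$, which vanishes at some $x_0\in\M$. The bound $\bar\tau\leq5$ shows that $A(p)$ stays bounded and that $\la A(p)\cL(x_0),\cL(x_0)\ra\to0$. Hence $\det A(p)\to0$ and $F(p)\to+\infty$. So $F$ is a $\vartheta$-normal barrier.

Finally, $\nabla G(p)=N\nabla_p\Psi(A,p)$ at $A=A(p)$. It follows that the right-hand side of \eqref{rep} equals $-\nabla F(p)$. The remaining assertions now follow from (B1).
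\end{proof}

The theorem gives a membership test with a bound on the number of Newton steps. Put $y^0:=-\nabla F(h)\in\inte C$ and
\[
\gamma(y):=\min\{\la p,y\ra:p\in C^*,\ \la p,y^0\ra=1\}.
\]
Then $y$ lies in the interior of $C$, on its boundary or outside it according as $\gamma(y)$ is positive, zero or negative. The feasible set is compact, with analytic center $h/\vartheta$. The path-following method of \cite[Chapter 3]{nn} therefore finds $\gamma(y)$, up to $\delta$ times the oscillation of the objective, in $O(\sqrt\vartheta\,\log(\vartheta/\delta))$ Newton steps.

If $\M$ consists of $m$ points, then $n=0$ and $D=m$. In this case we recover a barrier of the Lee-Sidford type, with parameter $O(N\log^2(2m))$.

\section{Moment Cones}

In this section $\M$ is a compact semi-algebraic subset of $\R^n$ or of the sphere $\sph^n$, with $n\geq1$, and $\cL$ is a vector of $N$ monomials of degree at most $2d$. We choose any partition of $\M$ into finitely many smooth semi-algebraic manifolds. Such partitions exist \cite{bpr}, and no condition on how the strata meet is needed.

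The {\it frame bundle} of a stratum is the semi-algebraic set of pairs formed by a point of the stratum and a basis of the tangent space there. Let $s\geq2$ bound the number of strata, as well as the number and the degrees of the polynomials in a quantifier-free description of each frame bundle. This integer does not depend on $d$. For spheres, spherical orthants, balls, cubes and simplices, with their natural strata, $\log s=O(n)$.

\begin{lemma}\label{lemmass}
Condition \eqref{mass} holds with $\log D=O(n^2\log(snd))$, where the implied constant is absolute.
\end{lemma}

The proof is in Section \ref{proofs}. Since $N\geq\max(n^2/2,\,2nd)$, we can and do choose $r=O(nN+n^2\log s)$ in \eqref{defr}. Then
\begin{equation}\label{param}
\vartheta=O\big(n^2N^3+n^4N\log^2s\big).
\end{equation}
This is $O(n^2N^3)$ whenever $\log s=O(n)$.

\subsection{Compact sets}

Take $\M=\K$ and $\cL=v$, and let $h$ be the constant polynomial $1$. The map $v$ is an immersion because it includes the coordinates $x_1,\dots,x_n$. Its image spans $\R^N$ if $\K$ has nonempty interior. We have $C^*=\cP_{2d}(\K)$. Also $C=\cR_{2d}(\K)$, because $C$ is a closed convex cone and so contains every integral of $v$ against a positive measure on $\K$. Theorem \ref{thabstract} gives the following.

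\begin{thm}\label{thcompact}
Let $\K\subset\R^n$ be a compact semi-algebraic set with nonempty interior. The function $F$ in \eqref{main} is an analytic $\vartheta$-normal barrier for $\cP_{2d}(\K)$, and $F_*$ is one for $\cR_{2d}(\K)$, with $\vartheta$ as in \eqref{param}. In particular $\y\in\inte\cR_{2d}(\K)$ exactly when $F_*(\y)<+\infty$. For such $\y$ there is a unique polynomial $p$ of degree at most $2d$, positive on $\K$, with
\[
y_\alpha=\vartheta\int_\K x^\alpha\,\frac{\big(v(x)^TA(p)\,v(x)\big)^r}{p(x)^{2r+1}}\,d\mu_{A(p)}(x),\qquad|\alpha|\leq2d.
\]
\end{thm}

The next result shows that the dependence of the measure on $A$ cannot simply be dropped.

\begin{prop}\label{propfixed}
Let $\K=[0,1]^2$ and $2d=4$, and let $\mu$ be Lebesgue measure.
\begin{itemize}
\item[(a)] No positive multiple of the transform $f^*$ of \eqref{entropy} is self-concordant.
\item[(b)] If $\mu_A$ is replaced by $\mu$ in \eqref{main}, then no choice of $r\geq1$ and $\kappa>0$ gives a normal barrier.
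\end{itemize}
\end{prop}

\begin{proof}
(a) On the hyperplane $y_0=1$, the function $f^*+1$ is the Legendre-Fenchel transform of $\log f$. This transform preserves the self-concordance inequality. The second and third derivatives of $\log f$ in a direction $q$ are the variance and the third central moment of $q$ under $e^p\mu/f(p)$. So it suffices to show that the skewness of $q$ is unbounded.

Take distinct interior points $x',x''$ of $\K$, and an affine function $q$ with $q(x')=0$ and $q(x'')=1$. Let
\[
p=tq-\beta\,|x-x'|^2\,|x-x''|^2.
\]
As $\beta\to\infty$, Laplace's method shows that the law of $q$ tends to the Bernoulli law with odds $e^t$. Its skewness is $e^{-t/2}-e^{t/2}$, which is unbounded in $t$.

(b) Let $g=x_1+x_2-2x_1^2-2x_2^2$. Its zeros in $\K$ are a circular arc and the corner $0$. For $0\leq t\leq1$ and small $\eta>0$ put
\[
p_t=g^2+\eta\,(t+x_1+x_2).
\]
Suppose that the modified function $F$ is a normal barrier. Then $F(p_t)$ is nonincreasing in $t$. Its second derivative is at least $t^{-2}$ by (B2), because $p_0$ vanishes at the corner. Hence, for every $\eta$,
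\begin{equation}\label{blow}
F(p_t)-F(p_1)\geq\log(1/t)-1.
\end{equation}

We show that the left-hand side is bounded independently of $t$, once $\eta$ is small enough in terms of $t$. Let $\Delta=\{x\in\K:x_1+x_2\leq\sqrt\eta\}$. Since $g\geq(x_1+x_2)/2$ when $x_1+x_2\leq1/4$, we have $p_1\leq5p_t$ on $\K\setminus\Delta$.

Write an arbitrary quartic as $q=q_0+gq_1+g^2q_2$, where $q_i$ lies in a fixed complement of the multiples of $g$ among the polynomials of degree at most $4-2i$. Put $m:=\sum_i\eta^{i/2}|q_i|$, with coefficient norms. On $\Delta$ we have $0\leq g\leq\sqrt\eta$ and $p_t\geq t\eta$. This gives the first of the estimates
\[
\int_\Delta|q/p_t|^{2r}\,d\mu\leq c_1\,\eta\,\Big(\frac m{t\eta}\Big)^{2r},\qquad
\int_\K|q/p_1|^{2r}\,d\mu\geq c_2\sqrt\eta\,\Big(\frac m\eta\Big)^{2r},
\]
in which $c_1,c_2>0$ do not depend on $q$, $t$ or $\eta$. For the second, integrate over the strip $|g|\leq\sqrt\eta$ along a subarc in the interior of $\K$, using $z=g/\sqrt\eta$ as a coordinate. There $p_1\leq4\eta$. Any limit of $q/m$ as $\eta\to0$ has the form $\sum_iz^i\tilde q_i$, with the $\tilde q_i$ in the chosen complements and not all zero. It is a nonzero function of $z$ and the point of the subarc, because $g$ is irreducible. The estimate follows by compactness.

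So, for fixed $t$ and small $\eta$, every quartic satisfies $\|q/p_t\|_{L^{2r}}\leq6\|q/p_1\|_{L^{2r}}$. Now $v^TAv$ is a sum of $N$ squares of quartics. Hence, if $A$ is feasible for $p_1$, then $A/(36N)$ is feasible for $p_t$. This gives $F(p_t)-F(p_1)\leq\kappa N\log(36N)$, which contradicts \eqref{blow} for small $t$.
\end{proof}

\subsection{The case $\K=\R^n$}

We homogenize as in \cite{bl}. Let $\M=\sph^n$, with a single stratum. Let $\cL$ list the monomials of degree $2d$ in $x_0,\dots,x_n$, and let $h=(x_0^2+\dots+x_n^2)^d$. Identifying polynomials with their homogenizations, we have $C^*=\cP_{2d}(\R^n)$. By duality $C$ is the closure of the convex cone $\cR_{2d}(\R^n)$, so these two cones have the same interior.

For $x\in\R^n$,
\[
\cL\Big(\pm\frac{(1,x)}{\sqrt{1+|x|^2}}\Big)=\frac{v(x)}{(1+|x|^2)^d}.
\]
Multiplying $\cL$ by a positive function changes none of $T_0$, $T_1$, $\tau$ and $\cL/p$. Moreover the equator is a null set for $\mu_A$. So our integrals over $\sph^n$ are twice the corresponding integrals over $\R^n$, formed with $v$ in place of $\cL$. Omitting the factor two rescales $A(p)$ and adds a constant to $F$. Thus the sphere disappears from the result.

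\begin{thm}\label{thRn}
Let $g_A$ and $\mu_A$ be given on $\R^n$ by \eqref{metric} with $\cL=v$. The function $F$ in \eqref{main} is an analytic $\vartheta$-normal barrier for $\cP_{2d}(\R^n)$, and $F_*$ is one for the closure of $\cR_{2d}(\R^n)$, with $\vartheta=O(n^2N^3)$. For each $\y\in\inte\cR_{2d}(\R^n)$ there is a unique $p\in\inte\cP_{2d}(\R^n)$ such that
\[
d\nu_\y(x):=\vartheta\,\frac{\big(v(x)^TA(p)\,v(x)\big)^r}{p(x)^{2r+1}}\,\sqrt{\det g_{A(p)}(x)}\;dx
\]
represents $\y$. The density is positive, is algebraic in $x$ and is analytic in $\y$. The assignment $\y\mapsto\nu_\y$ commutes with all invertible affine maps of $\R^n$.
\end{thm}

\begin{proof}
Only the last two sentences remain to be proved. The entries of $g_A$ are rational in $x$, and $p$ depends analytically on $\y$ because $\nabla^2F\succ0$.

If $\phi$ is an invertible affine map, then $v\circ\phi=Bv$ for an invertible matrix $B$. By \eqref{hs} we have $\phi^*\mu_A=\mu_{B^TAB}$. Also $\tau_{A,p}\circ\phi=\tau_{B^TAB,\,p\circ\phi}$. Uniqueness of the maximizer gives $A(p\circ\phi)=B^TA(p)B$. Hence $\phi$ maps the measure attached to $p\circ\phi$ to the measure attached to $p$.
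\end{proof}

For comparison, the densities $e^p$ with respect to Lebesgue measure on $\R^n$ miss part of the interior of the moment cone \cite{junk}. The homogenized exponential densities of \cite{bl} reach all of it, but are tied to a choice of sphere.

\subsection{Other unbounded sets}

Keep $\cL$ and $h$ as in the previous subsection, and let $\M\subseteq\sph^n$ be the closure of
\[
\big\{(1,x)/\sqrt{1+|x|^2}\;:\;x\in\K\big\}.
\]
This is a compact semi-algebraic set. A polynomial is nonnegative on $\K$ exactly when its homogenization is nonnegative on $\M$. So $C^*=\cP_{2d}(\K)$, and $C$ is the closure of $\cR_{2d}(\K)$. Theorem \ref{thabstract} applies again.

\begin{thm}\label{thgeneral}
Let $\K\subseteq\R^n$ be a closed semi-algebraic set with nonempty interior. The function $F$ in \eqref{defF} is an analytic $\vartheta$-normal barrier for $\cP_{2d}(\K)$, and $F_*$ is one for the closure of $\cR_{2d}(\K)$, with $\vartheta$ as in \eqref{param}. The domain of $F_*$ is $\inte\cR_{2d}(\K)$.
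\end{thm}

In this generality the measure in \eqref{rep} lives on $\M$, and it may give mass to strata at infinity.

\subsection{Computing the barrier}

We work in the Turing model and write polynomials densely. The analytic input is the following lemma, proved in Section \ref{proofs}. Its proof borrows the idea of extending cells holomorphically from Binyamini and Novikov \cite{binyamini}. A different method for computing volumes to high precision, based on differential equations, is due to Lairez, Mezzarobba and Safey El Din \cite{lairez}.

\begin{lemma}\label{lemvolume}
Fix $k$. Given a quantifier-free description by integer polynomials of a set $Z\subseteq[0,1]^k$, and an integer $b\geq1$, one can compute the volume of $Z$ with error at most $2^{-b}$ in deterministic time polynomial in $b$ and the length of the description.
\end{lemma}

\begin{thm}\label{thtime}
Fix a set $\K$ as in Theorem \ref{thcompact}, \ref{thRn} or \ref{thgeneral}, together with its strata, all defined over $\Q$. There is a deterministic algorithm which, given $d$, a rational $p\in\inte\cP_{2d}(\K)$ and $b\geq1$, computes $F(p)$, $\nabla F(p)$ and $\nabla^2F(p)$ with error at most $2^{-b}$. Its running time is polynomial in $d$, $b$ and the bit size of $p$.
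\end{thm}

\begin{proof}
The letter $L$ denotes a quantity bounded by a polynomial in $d$, $b$ and the bit size of $p$. It may change from line to line. Note that $N,r\leq L$. In a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time \cite{bpr}. In particular $\min_\M p$ is a nonzero root of an integer polynomial of size $L$, so $\min_\M p\geq2^{-L}$.

\medskip\noindent{\it The integral.}
Let $A\succ0$ be a rational matrix of size $L$. On a stratum of dimension $k$, let $\Theta$ be the list of the $2N^2$ entries of $\Pi_0$ and $\Pi_1$. These are bounded by $2^L$. For a set $J$ of $k$ entries, write $|d\Theta_J|$ for the Jacobian density of the corresponding map $\Theta_J$ to $\R^k$. Split the stratum according to the first $J$, in a fixed order, for which $|d\Theta_J|$ is largest. We have $g_A\leq|d\Theta|^2$. So, by the Cauchy-Binet formula, $\mu_A=\rho\,|d\Theta_J|$ on the piece indexed by $J$, with $0<\rho\leq(2N^2)^{k/2}$.

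The triples $(\Theta_J(x),\,x,\,\tau(x)^r\rho(x))$, with $x$ in this piece, form a semi-algebraic set of dimension at most $k$. It has a description of size $L$ in a fixed number of variables. In a cylindrical decomposition adapted to this set, its cells over open cells of $\R^k$ are graphs. By the area formula, the integral of $\tau^r\,d\mu_A$ over the piece is the sum of the volumes under the last coordinates of these graphs. There are at most $L$ such regions, each in a box of side $2^L$. After rescaling, Lemma \ref{lemvolume} computes $\Psi(A,p)^r$ to any polynomial number of digits. The same then holds for $\Phi(A,p)$.

\medskip\noindent{\it The optimization.}
Since $\K$ contains a ball, the coefficients of a polynomial $q$ are at most $2^L\max_\M|q|$. Hence all matrices in the set $\Omega_p$ of Step 3 above satisfy $A\preceq2^LI$. A matrix $2^{-L}I$ is feasible in \eqref{defF}, so $\det A(p)\geq2^{-L}$. It follows that $A(p)\succeq2^{-L}I$.

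For a large enough $L$, the convex set $\Omega_p\cap\{A\succeq2^{-L}I\}$ thus contains $A(p)$. It also contains an explicit ball of radius $2^{-L}$ about a multiple of $I$, and membership in it is decidable in polynomial time. On this set $\Phi(\cdot,p)$ is convex by Step 3, and $2^L$-Lipschitz by \eqref{ell}. So its epigraph, cut off at height $2^L$, is a convex body with known inner and outer balls and a polynomial-time weak membership test. The ellipsoid method minimizes a linear function over such a body in time polynomial in the number of digits \cite[Section 4.3]{gls}. This computes $F(p)$.

\medskip\noindent{\it The derivatives.}
The cone contains a ball of radius $2^{-L}$ about $p$. By (B2) and self-concordance, the second and third derivatives of $F$ are bounded by $2^L$ on the concentric ball of half the radius. First and second differences of $F$ with step $2^{-L}$, for a larger $L$, therefore give $\nabla F(p)$ and $\nabla^2F(p)$ to the required accuracy.
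\end{proof}

\section{Proofs of the lemmas}\label{proofs}

\begin{proof}[Proof of Lemma \ref{lemball}]
Let $Z$ be the set in the statement. Take $z\in V$ with $|z-a(x_0)|\leq\delta/2$, and choose $x\in\M$ minimizing $|z-a(x)|$. Then $|z-a(x)|\leq\delta/2$ and $x\in Z$. Moreover $z-a(x)$ is orthogonal to $da(T_xS)$, where $S$ is the stratum containing $x$. So the ball of radius $\delta/2$ about $a(x_0)$ is covered by the normal discs of radius $\delta/2$ to the immersed strata at the points of $Z$.

Let $S$ have dimension $k$. A normal vector at $x$ has the form $t\,a(x)+\zeta$ with $\zeta\perp T_1(x)$. Equip $S$ with the metric $|da|^2$, and the normal spaces with Lebesgue measure. The map $(x,t,\zeta)\mapsto(1+t)a(x)+\zeta$ then has Jacobian $|\det((1+t)I-H_\zeta)|$, where the shape operator $H_\zeta$ is given by
\[
\la da(H_\zeta\dot x),da(\dot x')\ra=\la\zeta,\,\xi_1(\dot x)\,da(\dot x')\ra.
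\]
For $|t|,|\zeta|\leq1/2$, the length of $((1+t)I-H_\zeta)\dot x$ is at most
\[
\tfrac32|da(\dot x)|+\tfrac12\|\xi_1(\dot x)\|_{\rm HS}\leq2\sqrt{g_I(\dot x,\dot x)},
\]
by \eqref{hs}. Hence the Jacobian times the volume element of $|da|^2$ is at most $2^k\,d\mu_I$. Write $\omega_j$ for the volume of the unit ball of $\R^j$. The area formula gives
\[
\omega_N(\delta/2)^N\leq\sum_S2^k\,\omega_{N-k}\,(\delta/2)^{N-k}\,\mu_I(Z\cap S),\qquad k=\dim S.
\]
Since $\omega_{j-1}\leq\sqrt j\,\omega_j$ and $k\leq n$, this implies $1\leq(4\sqrt N/\delta)^n\mu_I(Z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemdensity}]
Let $T$ be $T_0(x)$ or $T_1(x)$, and write $E$ in blocks with respect to $V=T\oplus T^\perp$. The inner products that $I+E$ induces on $T$ and on $V/T\cong T^\perp$ have matrices
\[
P=I+E_{11},\qquad Q=I+E_{22}-E_{21}(I+E_{11})^{-1}E_{12}.
\]
So the Hilbert-Schmidt inner product on the maps $T\to V/T$ has matrix $P^{-1}\otimes Q$. These expressions are holomorphic for complex $E$ with $\|E\|\leq1/4$. There $\|P^{-1}-I\|\leq1/3$ and $\|Q-I\|\leq1/3$, so that $\|P^{-1}\otimes Q-I\|\leq7/9$.

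By \eqref{hs}, the matrix of $g_{I+E}$ in a $g_I$-orthonormal basis is the compression, to a real subspace of dimension $k\leq n$, of the direct sum of two such operators. It is therefore within $7/9$ of the identity. Half the trace of its logarithm is holomorphic in $E$ and has modulus at most $\frac k2\log\frac92\leq n$. For real $E$ it equals $\log(d\mu_{I+E}/d\mu_I)$. Cauchy's estimates now give $|\lambda^{(j)}(0)|\leq j!\,4^jn\|E\|^j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmass}]
Fix $A$ and a stratum $S$ of dimension $k$. Let $\Theta:S\to[-1,1]^{2N^2}$ list the entries of the two orthogonal projectors $A^{1/2}\Pi_iA^{-1/2}$. Then $g_A=\frac12|d\Theta|^2$. By the Cauchy-Binet and area formulas,
\[
\mu_A(S)\leq\sum_{|J|=k}\int_S|d\Theta_J|\leq(2N^2)^k\,2^k\,m,
\]
where $m$ bounds the number of isolated points in the fibers of the maps $\Theta_J$.

The frame bundle of $S$ lies in a space of dimension at most $(n+1)^2$. On it, the entries of $\Theta$ are rational functions of degree at most $4d(n+1)$ with nonvanishing denominators. So each fiber of $\Theta_J$ is the projection of a set described by at most $s+n$ polynomials of degree at most $s+4d(n+1)$.

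A subset of $\R^j$ described by $\sigma$ polynomials of degree at most $\delta$ has at most $(c\sigma\delta)^j$ connected components, with $c$ absolute \cite[Chapter 7]{bpr}. Projection does not increase this number. Hence $\log m=O(n^2\log(snd))$, uniformly in $A$. It remains to add over the strata and to use $\log N\leq n\log(2d+1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemvolume}]
{\it Cells.} Let $P_k$ be the product of $x_k(1-x_k)$ and the nonzero polynomials describing $Z$. Suppose that $P_j\in\Z[x',x_j]$ has been defined, where $x'=(x_1,\dots,x_{j-1})$. Let $R_j$ be the squarefree part, with respect to $x_j$, of
\[
\operatorname{Res}_t\big(P_j(x',t),\,P_j(x',2x_j-t)\big).
\]
Its roots in $x_j$ are the half-sums of two roots of $P_j$, equal or not. For $j>1$, let $P_{j-1}$ be the product of $x_{j-1}(1-x_{j-1})$, the discriminant of $R_j$, and the leading coefficients of $P_j$ and $R_j$. Since $k$ is fixed, all these polynomials can be computed in polynomial time.

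Over a connected set on which $P_{j-1}\neq0$, the real roots of $R_j$ are simple and continuous. They include $0$, $1$ and the real parts of all roots of $P_j$. Define cells inductively as the bands between consecutive real roots $c_j(x')<c_j'(x')$ of $R_j$ in $[0,1]$, over the cells of the previous dimension. Then $P_j\neq0$ on each cell in $\R^j$. Up to a null set, $Z$ is a union of polynomially many cells, which are found by testing one point of each.

Each cell is parametrized by $t\in(0,1)^k$ through
\[
x_j=(1-t_j)\,c_j(x')+t_j\,c_j'(x').
\]
Its volume is the integral over $(0,1)^k$ of $\mathcal J(t):=\prod_j(c_j'-c_j)\in(0,1]$.

\medskip\noindent{\it Holomorphic extension.}
Let $t^0\in(0,1)^k$ be rational, and let $\Delta(\eta)$ be the complex polydisc
\[
|t_j-t_j^0|<\eta\min(t_j^0,1-t_j^0),\qquad1\leq j\leq k.
\]
We claim that $\mathcal J$ extends holomorphically to $\Delta(\eta)$ with $|\mathcal J|\leq2^k$, where $1/\eta$ is polynomial in the sizes of the description and of $t^0$.

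We use the following consequence of the Borel-Carath\'eodory inequality, applied to $\log\psi$ on complex lines through $t^0$:

\begin{itemize}
\item[$(*)$] If $\psi$ is holomorphic and nowhere zero on $\Delta(\eta)$, with $|\psi|\leq2^L$ and $|\psi(t^0)|\geq2^{-L}$ for some $L\geq1$, then $|\psi/\psi(t^0)-1|\leq1/10$ on $\Delta(\eta/(100L))$.
\end{itemize}

Start with $\eta=1/10$. Suppose inductively that $x_1,\dots,x_{j-1}$ extend to $\Delta(\eta)$, are bounded by $2$ there, and satisfy $P_{j-1}(x')\neq0$. For $j=1$ there is nothing to assume. The roots of $R_j$ are then holomorphic on $\Delta(\eta)$ and never meet. At $t^0$, their differences and the leading coefficient of $R_j$ are nonzero algebraic numbers of polynomial degree and logarithmic height. So they have modulus at least $2^{-L}$, with $L$ polynomial.

Apply $(*)$ to the leading coefficient. On the smaller polydisc the roots are bounded by $2^L$, for a larger polynomial $L$. Now apply $(*)$ to all differences of distinct roots. After dividing $\eta$ by a polynomial factor, each such difference has relative variation at most $1/10$. As $0$ is a root, this gives $|x_j|\leq2$ and $|c_j'-c_j|\leq2$.

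For any root $\xi$ of $P_j$ we have
\[
x_j-\xi=(1-t_j)(c_j-\xi)+t_j(c_j'-\xi).
\]
At $t^0$ the real part of $\xi$ is not in $(c_j,c_j')$. So the two summands lie in a common closed quadrant, and they are not both zero. Their sum has modulus at least $1/\sqrt2$ times the sum of their moduli. On $\Delta(\eta)$ each summand changes by at most $0.21$ times its modulus at $t^0$. Hence $x_j\neq\xi$ throughout $\Delta(\eta)$, so $P_j\neq0$ there. This completes the induction and proves the claim.

\medskip\noindent{\it Quadrature.}
Increase $b$ to allow for the number of cells and for the constant factors below. Discard the part of $(0,1)^k$ within $2^{-b}$ of the boundary, which contributes at most $2k\,2^{-b}$. Cut the rest into $O(b/\eta)^k$ dyadic boxes, each contained in the polydisc $\Delta(\eta/16)$ about its center. The centers have bit size $O(b+\log(1/\eta))$, so a single polynomial value of $1/\eta$ serves for all of them.

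On each box, interpolate $\mathcal J$ on an equally spaced grid with $m$ nodes in each variable. By Hermite's remainder formula, the error is $O((2/15)^m)$. Take $m=O(b)$. The values of $\mathcal J$ at the nodes are algebraic numbers of polynomial size, so they can be approximated to polynomially many digits in polynomial time \cite{bpr}. Integrating the interpolating polynomials gives the volume.
\end{proof}

\begin{thebibliography}{99}
\bibitem{badenbroek}
R. Badenbroek and E. de Klerk. Complexity analysis of a sampling-based interior point method for convex optimization, Math. Oper. Res. \textbf{47} (2022), pp. 779--811.
\bibitem{bpr}
S. Basu, R. Pollack and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{binyamini}
G. Binyamini and D. Novikov. Complex cellular structures, Ann. Math. \textbf{190} (2019), pp. 145--248.
\bibitem{bl}
G. Blekherman and J.B. Lasserre. The truncated K-moment problem for closure of open sets, J. Funct. Anal. \textbf{263} (2012), pp. 3604--3616.
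\bibitem{bubeck}
S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. \textbf{44} (2019), pp. 264--276.
\bibitem{chern}
S.-S. Chern and R.K. Lashof. On the total curvature of immersed manifolds, Amer. J. Math. \textbf{79} (1957), pp. 306--318.
\bibitem{chewi}
S. Chewi. The entropic barrier is $n$-self-concordant, in {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{2327}, Springer, 2023.
\bibitem{curto}
R.E. Curto and L.A. Fialkow. Truncated K-moment problems in several variables, J. Oper. Theory \textbf{54} (2005), pp. 189--226.
\bibitem{faybusovich}
L. Faybusovich. Self-concordant barriers for cones generated by Chebyshev systems, SIAM J. Optim. \textbf{12} (2002), pp. 770--781.
\bibitem{gls}
M. Gr\"otschel, L. Lov\'asz and A. Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
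\bibitem{halaseh}
S. Halaseh, V. Magron and M. Skomra. Duality attainment and strict feasibility of the generalized moment problem and its relaxations, arXiv:2604.15072 (2026).
\bibitem{hildebrand}
R. Hildebrand. Canonical barriers on convex cones, Math. Oper. Res. \textbf{39} (2014), pp. 841--850.
\bibitem{junk}
M. Junk. Domain of definition of Levermore's five-moment system, J. Stat. Phys. \textbf{93} (1998), pp. 1143--1167.
\bibitem{lairez}
P. Lairez, M. Mezzarobba and M. Safey El Din. Computing the volume of compact semi-algebraic sets, Proc. ISSAC 2019, pp. 259--266.
\bibitem{lasserre}
J.B. Lasserre. Connecting max-entropy with computational geometry, LP and SDP, arXiv:2601.03759 (2026).
\bibitem{leesidford}
Y.T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\rm rank})$ linear system solves, arXiv:1910.08033 (2019).
\bibitem{leeyue}
Y.T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant, Math. Oper. Res. \textbf{46} (2021), pp. 1129--1148.
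\bibitem{lewis}
D.R. Lewis. Finite dimensional subspaces of $L_p$, Studia Math. \textbf{63} (1978), pp. 207--212.
\bibitem{nesterov}
Yu. Nesterov. Squared functional systems and optimization problems, in {\em High Performance Optimization}, Kluwer, 2000, pp. 405--440.
\bibitem{nn}
Yu. Nesterov and A. Nemirovskii. {\em Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{scheiderer}
C. Scheiderer. Spectrahedral shadows, SIAM J. Appl. Algebra Geom. \textbf{2} (2018), pp. 26--44.
\bibitem{yomdin}
Y. Yomdin and G. Comte. {\em Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. \textbf{1834}, Springer, 2004.
\end{thebibliography}
\end{document}
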